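# Reversible Learning and Sample Complexity in Private Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private sampler receives records from an unknown distribution and must return fresh draws from it. The number of records needed is known for categorical, product and Gaussian distributions. We determine it for well-conditioned log-concave densities in dimension $d$ whose potential is a polynomial of any fixed degree $k\ge2$. At a constant privacy level, $m$ draws require $\widetilde\Theta(m+d^{k-1}+\sqrt{md^k})$ records, whereas learning the density requires $\Omega(d^k)$ records even without privacy. The sampler is built on a reversible form of the Boltzmann machine learning rule. In every exponential family and at every step size, this rule has a stationary law that is exactly Gaussian around the true parameter. In that state its own draws are independent and follow the data distribution exactly. We show that the rule approaches this state long before it could learn the density, and that no single record moves it far.

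**Keywords:** differential privacy, private sampling, exponential families, log-concave distributions, stochastic approximation

## 1 Introduction

Many uses of sensitive data call for a few realistic records and not for an estimate of the whole distribution. Raskhodnikova et al. (2021) formalized this task as *private sampling*. One solution is to learn the distribution privately and draw from the estimate. This may be wasteful, because the output only has to be correct after averaging over the data set. They treated categorical and product distributions, and left open both richer classes and the cost of many outputs.

Subsequent progress has taken two routes. For Gaussians, one private draw needs $\widetilde\Theta(\sqrt d/\varepsilon)$ records when the covariance is known and $\widetilde\Theta(d/\varepsilon)$ when it is not (Ghazi et al., 2023; Iverson et al., 2025). Both rates are the square root of the number of parameters, and both use the fact that linear combinations of Gaussian records are Gaussian. For general learnable classes, private samplers can be obtained from learners (Afzali et al., 2026). Neither route says what sampling costs when the target has interactions of order three or more.

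We answer this question for polynomial potentials, the direct extension of the Gaussian family to higher degree. A potential of degree $k$ has about $d^k$ coefficients. Theorem 1 shows that one private draw costs $d^{k-1}$ records, up to logarithms. Sampling is therefore cheaper than learning by a factor of $d$ at every degree $k\ge2$. The square root seen for Gaussian covariances is the case $k=2$ of this law.

With so few records every fitted model is inaccurate, so the errors must cancel in the average over data sets. We arrange this cancellation through reversibility. The learner adds the features of a record to its parameter, draws a point, and subtracts the features of that point. With one correction to the model, this is a Gibbs update that preserves a Gaussian law centered at the unknown truth (Theorem 3). No expansion of the bias is needed.

**Contributions.**

1. **An exact learning rule.** We identify a stationary law of a constant-step learning rule in an arbitrary exponential family (Theorem 3).
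2. **A sampler below the learning threshold.** We produce $m$ draws from $m+\widetilde O((d^{k-1}+\sqrt{md^k})/\varepsilon)$ records, for every target in the class and with polylogarithmic dependence on the accuracy (Theorem 1(i)).
3. **Matching lower bounds.** The bound is optimal up to logarithms for every $m$ at constant $\varepsilon$, and for every $\varepsilon$ when $m\ge d^{k-2}$ (Theorem 1(ii)).
4. **A Gaussian estimator.** From $\widetilde O(d^{k-1})$ records we obtain an estimate of all the coefficients that is jointly Gaussian up to a small total variation error (Corollary 4).

**Organization.** Section 2 defines the problem and Section 3 states its sample complexity. Section 4 presents the learning rule and the sampler, and Section 5 discusses limitations. The appendices contain the notation and the remaining proofs.

### 1.1 Related work

Raskhodnikova et al. (2021) observed that an unbiased density estimate yields an exact draw, and that the randomness of the draw can itself provide privacy. Cheu and Nayak (2025) study several outputs. Zare Moayedi et al. (2026) obtain $\widetilde O(m+d\sqrt m/\varepsilon)$ for Gaussians, so our rate at $k=2$ is theirs. For $k\ge3$ we know of no earlier private sampler for this class that uses $o(d^k)$ records. Pabbaraju et al. (2023) study non-private estimation of polynomial exponential families. Our lower bound follows the fingerprinting and score-attack methods (Bun et al., 2014; Cai et al., 2023), with an added truncation step.

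The learning rule modifies that of Ackley et al. (1985), and Domke (2015) combines such updates with projection onto a well-behaved parameter set. Its proof is an auxiliary-variable argument related to the exchange algorithm (Murray et al., 2006), the proximal sampler (Lee et al., 2021) and the output theorem of Burke (1956). Bolsinova et al. (2022) design a rating system with a known stationary law. Our analysis also draws on stability of gradient methods (Hardt et al., 2016; Feldman et al., 2018), private tests before release (Dwork and Lei, 2009), stochastic localization (Eldan, 2013), and the control of polynomials through their mean derivatives (Adamczak and Wolff, 2015).

## 2 Private sampling from polynomial exponential families

Fix an integer $k\ge2$ and a number $\kappa\ge2$. The letters $C,c$ denote positive constants that depend only on $k$ and $\kappa$, and $\asymp$ means equality up to such constants. Vectors and tensors carry the Euclidean norm of their entries. Let $\mathbb B\subset\mathbb R^d$ be the centered ball of radius $R=13\sqrt d$.

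**Assumption 1 (Target class).** The target belongs to the class $\mathcal P$ of densities $p\propto e^{-U}$ on $\mathbb B$, where $U$ is a polynomial of degree at most $k$ with
$$I\preceq\nabla^2U\preceq\kappa I\ \text{ on }\mathbb B,\qquad \|\nabla U(0)\|\le\sqrt d .$$

A *sampler* is a randomized map $\mathcal A:\mathbb B^n\to\mathbb B^m$. It is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$$
for every event $E$ and all data sets $x,x'$ that differ in one record. It is *$\alpha$-accurate* if, for every $p\in\mathcal P$ and $X\sim p^{\otimes n}$, the law of $\mathcal A(X)$ is within total variation distance $\alpha$ of $p^{\otimes m}$. Privacy is required for all data sets, whether or not they come from the model.

## 3 The sample complexity of private sampling

**Theorem 1 (Sampling and learning rates).** *Let $m\ge1$, $\varepsilon\in(0,1]$, $\alpha,\delta\in(0,1/2)$ and $\ell=\log(dm/(\varepsilon\delta\alpha))$. Under Assumption 1:*

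(i) *Upper bound. There is an $(\varepsilon,\delta)$-private, $\alpha$-accurate sampler with*
$$\boxed{\,n\le m+C\ell^{2k+2}\,\frac{d^{k-1}+\sqrt{md^k}}{\varepsilon}\,}$$

(ii) *Lower bound. If $d\ge C$, $\alpha\le c$ and $\delta\le c/n$, then every such sampler has*
$$\boxed{\,n\ge c\left(m+\frac{d^{k-1}}{\log d}+\frac{\sqrt{md^k}}{\varepsilon}\right)}$$

(iii) *Learning. If $d\ge C$, then every estimator $\hat p$, private or not, with $\mathbb E\,d_{\rm TV}(\hat p,p)\le c$ for all $p\in\mathcal P$ uses at least $cd^k$ records.*

At constant $\varepsilon$ and up to logarithms, the theorem describes three regimes. The first $d^{k-2}$ draws together cost no more than one draw. From there to $m=d^k$, the cost grows as $\sqrt m$. Beyond that point, each further draw costs essentially one record.

**Proof sketch.** We run a projected version of the rule in Section 4 with a step size $\eta$ below $d^{1-k}$. A transport inequality couples two runs so that their distance does not grow in high moments. The distance contracts at rate $\eta$ when one of the runs is stationary, which gives accuracy after about $1/\eta$ records. Replacing a record moves the parameter by about $\eta d^{k/2}$, and $m$ draws hide this shift when $\eta\sqrt{md^k}\ll\varepsilon$. For the lower bound, Gaussian integration by parts shows that an accurate output must correlate with the degree-$k$ statistics of the data. Privacy forces this correlation to be spread over many records, and a single point of $\mathbb R^d$ cannot achieve that with much fewer than $d^{k-1}$ of them. Appendices B–D give the complete proof.

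## 4 Reversible learning

### 4.1 An exact stationary law

Consider any exponential family $p(dx)\propto e^{\langle\theta^*,T(x)\rangle}\lambda(dx)$. For a step size $\eta>0$, define the corrected model
$$q_z(dx)\propto\exp\left(\langle z,T(x)\rangle-\tfrac\eta2\|T(x)\|^2\right)\lambda(dx).\tag{1}$$
Given independent records $X_t\sim p$, the learning rule is
$$z_t=\theta_{t-1}+\eta T(X_t),\qquad Y_t\sim q_{z_t},\qquad\theta_t=z_t-\eta T(Y_t).\tag{2}$$
The classical rule makes the same net update, but draws $Y_t$ from the uncorrected model at $\theta_{t-1}$.

**Example 2.** Let $p=N(\theta^*,1)$ and $T(x)=x$. Under the classical rule with $\eta<2$, the stationary draws have variance $1+2\eta/(2-\eta)$. Under (2), $q_z=N(z/(1+\eta),1/(1+\eta))$. If $\theta_{t-1}\sim N(\theta^*,\eta)$, then $Y_t$ has mean $\theta^*$ and variance exactly one.

**Theorem 3 (Gaussian stationarity and exact draws).** *Suppose $\theta_0\sim N(\theta^*,\eta I)$ is independent of the records. Then, for every $t$, the variables $\theta_t,Y_1,\dots,Y_t$ are independent, with $\theta_t\sim N(\theta^*,\eta I)$ and $Y_i\sim p$.*

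**Proof.** Suppose $\theta_{t-1}\sim N(\theta^*,\eta I)$. The joint density of $(X_t,z_t)$ is proportional to
$$e^{\langle\theta^*,T(x)\rangle}\,e^{-\|z-\eta T(x)-\theta^*\|^2/2\eta}=e^{-\|z-\theta^*\|^2/2\eta}\;e^{\langle z,T(x)\rangle-\eta\|T(x)\|^2/2}.$$
The conditional law of $X_t$ given $z_t$ is therefore $q_{z_t}$, whatever $\theta^*$ is. Hence $(Y_t,z_t)$ has the law of $(X_t,z_t)$, and $(Y_t,\theta_t)$ has the law of the independent pair $(X_t,\theta_{t-1})$. The new pair is generated from $\theta_{t-1}$, $X_t$ and fresh randomness. By induction it is independent of $Y_1,\dots,Y_{t-1}$. ∎

### 4.2 The sampler

The initial law in Theorem 3 is unknown, and the theorem says nothing about privacy. The sampler therefore starts at zero, uses centered features, projects each iterate and tests the model before release.

**Features.** Given symmetric $j$-tensors $a_j$ for $1\le j<k$, with $a_0=1$ and $a_k=0$, define the Appell polynomials
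$$A_j(x)=\sum_{i=0}^j\binom ji\,\mathrm{sym}\left(a_i\otimes x^{\otimes(j-i)}\right).$$
Put
$$T=(A_1,\dots,A_k),\qquad T_-=(A_1,\dots,A_{k-1}),\qquad M(\nu)=\|\mathbb E_\nu T_-\|.$$
Parameters are tuples of symmetric tensors, a space of dimension $K\asymp d^k$. The measure $\lambda$ is Lebesgue measure on $\mathbb B$, and every $p\in\mathcal P$ has a unique parameter $\theta^*$.

We always enforce $\|a_j\|\le Cd^{j/2}$. The derivatives of $T$ along unit vectors then satisfy
$$\|\partial^jT(x)[u_1,\dots,u_j]\|\le Cd^{(k-j)/2}\qquad(x\in\mathbb B,\ 0\le j\le3).\tag{3}$$

**Regular laws.** Call a law $\nu\propto e^{-V}$ on $\mathbb B$ *regular* if $V$ is smooth, $\frac12I\preceq\nabla^2V\preceq2\kappa I$ on $\mathbb B$, and $\|\nabla V(0)\|\le2\sqrt d$. The set $\Theta=\{z:q_z\text{ is regular}\}$ is closed and convex. By (3), it is nonempty when $\eta d^{k-1}$ is small. Write $\Pi$ for Euclidean projection onto $\Theta$.

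**Parameters.** Choose $c_1$ small, then $C_2$ large, then $C_3$ large, and set
$$r=C_3\ell,\qquad\eta=\frac{c_1r^{-(2k+1)}}{d^{k-1}+\sqrt{md^k}/\varepsilon},\qquad N=\left\lceil\frac{C_2r}\eta\right\rceil,\qquad n_0=\left\lceil\frac{C_2rd^{k-1}}\varepsilon\right\rceil.\tag{4}$$

The sampler has three steps.

1. **Center.** For $j=1,\dots,k-1$, the function $A_j-a_j$ depends only on the earlier tensors and has norm at most some $b_j\asymp d^{j/2}$ on $\mathbb B$. Average it over $n_0$ fresh records, and add isotropic Gaussian noise of standard deviation $Cb_j\sqrt r/(\varepsilon n_0)$. Let $a_j$ be the negative of the result, projected onto the ball of radius $b_j$.
2. **Learn.** Set $\theta_0=0$. For $t=1,\dots,N+m$, take a fresh record $X_t$ and put
$$z_t=\Pi\left(\theta_{t-1}+\eta T(X_t)\right),\qquad Y_t\sim q_{z_t},\qquad\theta_t=z_t-\eta T(Y_t).$$
3. **Release.** Draw $\tau\in[3,4]$ with density proportional to $e^{-2r|\tau-7/2|}$. If $M(q_{z_t})\le\tau$ for all $t>N$, return $Y_{N+1},\dots,Y_{N+m}$. Otherwise return zeros.

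This uses $(k-1)n_0+N+m$ records, which is within the bound of Theorem 1(i).

### 4.3 A Gaussian estimator below the learning threshold

Normal approximations for maximum likelihood, such as those of Portnoy (1988), require many more records than parameters. The rule above needs fewer records than parameters.

**Corollary 4.** *Run Steps 1 and 2 with $m=\varepsilon=1$ and $\delta=1/4$, so that $n$ and $1/\eta$ are both $\widetilde\Theta(d^{k-1})$. With probability at least $1-\alpha$ over Step 1, the conditional law of $\theta_N+N(0,\eta I)$ is within total variation distance $\alpha$ of $N(\theta^*,2\eta I)$.*

**Proof.** Two Gaussians with covariance $\eta I$ and means at distance $b$ are within total variation distance $b/\sqrt\eta$. The coupling (9) of Appendix C therefore bounds the error by $C(N+\sqrt{d/\eta})e^{-r}\le\alpha$. ∎

## 5 Discussion

**What the rates mean.** The two sublinear terms have different causes. The term $\sqrt{mK}/\varepsilon$ is the price of hiding one record from $m$ draws. The term $d^{k-1}\asymp K/d$ is the number of coefficients per coordinate of the output. It is invisible for Gaussians, where $K/d\lesssim\sqrt K$. At constant $\varepsilon$ it sets the cost of a single draw from degree three onward.

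**Limitations and open problems.** The result concerns sample complexity. The projection onto $\Theta$ involves convexity of a polynomial, and we do not claim a polynomial running time. For $k\ge3$, small $\varepsilon$ and $m<d^{k-2}$, the bounds can differ by a factor of up to $1/\varepsilon$ beyond logarithms, which comes only from Step 1. We have not optimized the logarithms or the dependence on $k$ and $\kappa$. Theorem 3 also holds for discrete and multimodal families, but our convergence and privacy proofs use log-concavity.

## Appendix A. Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $\mathbb B$, $\mathcal P$ | domain, target class | Section 2 |
| $q_z$, $\eta$ | corrected model, step size | (1) |
| $T$, $T_-$, $M$ | features, lower-degree features, centering error | Section 4.2 |
| $\Theta$, $\Pi$ | regular parameters, projection | Section 4.2 |
| $r$, $N$, $n_0$ | moment order, burn-in, centering batch | (4) |
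| $J$ | symmetrized KL divergence | (7) |

## Appendix B. Polynomials and transport under regular laws

We use three published facts. Let $\nu$ be regular.

- **Poincaré inequality.** The law $\nu$ is a $\sqrt2$-Lipschitz image of a standard Gaussian (Caffarelli, 2000). With the Gaussian inequality of Pisier (1986), this gives, for Lipschitz $f$,
$$\|f-\mathbb Ef\|_{L^s(\nu)}\le C\|\nabla f\|_{L^s(\nu)}\qquad(1\le s\le2).\tag{5}$$
- **Polynomial inequalities** (Carbery and Wright, 2001). Under any log-concave law, a polynomial $g$ of degree at most $k$ satisfies
$$\|g\|_{L^s}\le Cs^k\|g\|_{L^2}\ \ (s\ge2),\qquad\mathbb Eg^2\le C\,\mathbb E[g^2\mathbf 1_E]\ \text{ if }\Pr E\ge\tfrac12.\tag{6}$$
- **Vector concentration** (Pinelis, 1994). A sum of $n$ independent centered vectors of norm at most $b$ has norm at least $t$ with probability at most $2e^{-t^2/(2nb^2)}$.

**Lemma 5 (Conditioning).** *Let $\nu$ be regular and $g=\langle v,T\rangle$. Then $\mathrm{Var}_\nu g\asymp\mathbb E_\nu\|\nabla g\|^2$. If also $M(\nu)\le6$, then both are $\asymp\|v\|^2$.*

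**Proof.** The bound $\mathrm{Var}\,g\le C\,\mathbb E\|\nabla g\|^2$ is (5). We prove the reverse bound.

*Mass away from the boundary.* Write $\nu\propto e^{-V}$. The divergence theorem gives $\mathbb E\langle x,\nabla V\rangle\le d$, and regularity gives $\langle x,\nabla V\rangle\ge\|x\|^2/4-4d$. Thus $\mathbb E\|x\|^2\le20d$, and the ball of radius $R/2$ has mass at least $1/2$.

*Removing the boundary.* Put $w=1-\|x\|^2/R^2$ and $\tilde\nu\propto w^4\nu$. Then $\mathbb E_\nu w^4\ge c$, and $\tilde\nu$ is log-concave with potential $\tilde V=V-4\log w$. We have
$$\nabla^2\tilde V\preceq\left(2\kappa+\frac{24}{R^2w^2}\right)I,\qquad\mathbb E_{\tilde\nu}w^{-4}\le C.$$
Let $\mathcal Lh=\mathrm{tr}\nabla^2h-\langle\nabla\tilde V,\nabla h\rangle$. The density of $\tilde\nu$ vanishes to fourth order at the boundary, so integration by parts produces no boundary terms. For a polynomial $h$ of degree at most $k$, under $\tilde\nu$,
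$$\mathbb E(\mathcal Lh)^2=\mathbb E\|\nabla^2h\|^2+\mathbb E\langle\nabla h,\nabla^2\tilde V\,\nabla h\rangle\le\mathbb E\|\nabla^2h\|^2+\beta\,\mathbb E\|\nabla h\|^2.$$
Here $\beta\le C$, by Cauchy–Schwarz and (6) applied to each $\partial_ih$.

*Induction on the degree.* Let $e_0=\mathrm{Var}_{\tilde\nu}g$ and $e_j=\mathbb E_{\tilde\nu}\|\nabla^jg\|^2$ for $j\ge1$. Sum the identity $\mathbb E\|\nabla h\|^2=-\mathbb E[(h-\mathbb Eh)\mathcal Lh]$ over the entries $h$ of $\nabla^{j-1}g$. Cauchy–Schwarz gives
$$e_j^2\le e_{j-1}(e_{j+1}+\beta e_j).$$
Since $e_{k+1}=0$, downward induction gives $e_j\le(k-j+1)\beta e_{j-1}$. Apply the second part of (6) to the inner ball, and then use $\tilde\nu\le C\nu$:
$$\mathbb E_\nu\|\nabla g\|^2\le Ce_1\le Ce_0\le C\,\mathrm{Var}_\nu g.$$

*Centered features.* Applying the equivalence just proved to the entries of each $\nabla^ig$ gives $\mathrm{Var}_\nu g\asymp\sum_{i=1}^k\|\mathbb E_\nu\nabla^ig\|^2$. Differentiating the Appell polynomials,
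$$\mathbb E_\nu\nabla^ig=i!\,v_i+\sum_{j>i}\frac{j!}{(j-i)!}\,v_j[\mathbb E_\nu A_{j-i}],$$
where brackets denote contraction. If $M(\nu)\le6$, each contraction has norm at most $6\|v_j\|$. This triangular map therefore has bounded norm and a bounded inverse. ∎

For $z,z'\in\Theta$, put $\Delta=z-z'$, $g=\langle\Delta,T\rangle$ and $\nu_t=q_{z'+t\Delta}$. Each $\nu_t$ with $t\in[0,1]$ is regular. The sum of the two KL divergences between $q_z$ and $q_{z'}$ is
$$J=\mathbb E_{q_z}g-\mathbb E_{q_{z'}}g=\int_0^1\mathrm{Var}_{\nu_t}g\,dt\le Cd^{k-1}\|\Delta\|^2,\tag{7}$$
where the inequality follows from (3) and (5).

**Lemma 6 (Transport).** *With this notation:*

(a) *$W_s(\nu_t,\nu_0)\le Cs^k\sqrt J$ for $s\ge2$ and $t\in[0,1]$, where $W_s$ is the Wasserstein distance.*

(b) *If $M(q_{z'})\le6$, then $J\ge c\|\Delta\|^2$.*

(c) *The function $z\mapsto\min\{M(q_z),6\}$ is $C$-Lipschitz on $\Theta$.*

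**Proof.** (a) We follow the duality argument of Ledoux (2017). Let $s'=s/(s-1)$. For Lipschitz $f$, let $f_t$ be the Hopf–Lax solution of $\partial_tf_t=-\|\nabla f_t\|^{s'}/s'$ with $f_0=f$. For almost every $t$,
$$\frac d{dt}\mathbb E_{\nu_t}f_t=-\frac1{s'}\mathbb E_{\nu_t}\|\nabla f_t\|^{s'}+\mathrm{Cov}_{\nu_t}(f_t,g)\le\frac{C^s}s\|g-\mathbb E_{\nu_t}g\|_{L^s(\nu_t)}^s.$$
The inequality uses Hölder's inequality, (5) with exponent $s'$, and Young's inequality. Kantorovich duality now bounds $W_s(\nu_1,\nu_0)$ by $C\sup_t\|g-\mathbb E_{\nu_t}g\|_{L^s(\nu_t)}$. Apply this on short subintervals and add. With (6),
$$W_s(\nu_t,\nu_0)\le Cs^k\int_0^1\sqrt{\mathrm{Var}_{\nu_u}g}\,du\le Cs^k\sqrt J.$$

(b) By Lemma 5 and (7), some $t$ has $\|\nabla g\|_{L^2(\nu_t)}\le C\sqrt J$. The function $g$ is a difference of two regular potentials, so $\nabla g$ is $2\kappa$-Lipschitz on $\mathbb B$. Part (a) then gives $\|\nabla g\|_{L^2(\nu_0)}\le C\sqrt J$. By Lemma 5, the left side is at least $c\|\Delta\|$.

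(c) The derivative of $\mathbb E_{\nu_t}T_-$ is $\mathrm{Cov}_{\nu_t}(T_-,g)$. By Lemma 5 its norm is at most $C\|\Delta\|$ whenever $M(\nu_t)\le6$. ∎

## Appendix C. Proof of Theorem 1(i)

Throughout, (4) ensures that $\eta d^{k-1}r^{2k+1}\le c_1$.

**Lemma 7 (One coupled step).** *For $z,z'\in\Theta$ and $2\le s\le r$, there is a coupling of $Y\sim q_z$ and $Y'\sim q_{z'}$ such that*
$$\mathbb E\left\|\Delta-\eta\left(T(Y)-T(Y')\right)\right\|^s\le\|\Delta\|^s-\tfrac s2\,\eta J\,\|\Delta\|^{s-2}.$$

**Proof.** Take a $W_s$-optimal coupling and put $H=T(Y)-T(Y')$. Then $\mathbb E\langle\Delta,H\rangle=J$. By (3) and Lemma 6(a),
$$\|H\|_{L^s}^2\le Cs^{2k}d^{k-1}J.$$
With (7), this gives $\eta\|H\|_{L^s}\le\|\Delta\|/s$. By Taylor's theorem and Hölder's inequality, the expectation in the lemma is at most
$$\|\Delta\|^s-s\eta J\|\Delta\|^{s-2}+\tfrac{s^2}2\eta^2\|H\|_{L^s}^2\left(\|\Delta\|+\eta\|H\|_{L^s}\right)^{s-2}.$$
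The last term is at most $Cc_1s\eta J\|\Delta\|^{s-2}$, and $c_1$ is small. ∎

**Lemma 8 (Stationary parameters are regular and centered).** *Suppose $p\in\mathcal P$ and $M(p)\le1$. Let $z=\theta+\eta T(X)$, where $\theta\sim N(\theta^*,\eta I)$ and $X\sim p$ are independent. With probability at least $1-Ce^{-r}$, we have $z\in\Theta$ and $M(q_z)\le2$.*

**Proof.** Let $B_t$ be a Brownian motion in parameter space, independent of $X$, and observe $tT(X)+B_t$ for $0\le t\le\eta$. The posterior law $\pi_t$ of $X$ has potential
$$U+\tfrac t2\|T\|^2-t\langle T(X),T\rangle-\langle B_t,T\rangle.$$
Taking $\theta=\theta^*+B_\eta$ gives $\pi_\eta=q_z$.

*Regularity.* By (3), the two middle terms change the Hessian by at most $C\eta d^{k-1}$ in operator norm. They change the gradient at zero by at most $C\eta d^{k-1}\sqrt d$. For the last term, define the seminorm
$$\mathcal N(b)=\sup_{x\in\mathbb B,\ \|u\|\le1}\left|\langle b,\partial^2T(x)[u,u]\rangle\right|+d^{-1/2}\|\nabla\langle b,T\rangle(0)\|.$$
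By (3), $\mathcal N(b)\le Cd^{(k-2)/2}\|b\|$. Also, $\partial^2T(x)[u,u]$ is $Cd^{(k-2)/2}$-Lipschitz in $(x/\sqrt d,u)$. For a standard Gaussian $G$, the Sudakov–Fernique inequality for the first term and a second-moment bound for the other give
$$\mathbb E\,\mathcal N(G)\le Cd^{(k-1)/2}.\tag{8}$$
Gaussian concentration and Lévy's maximal inequality show that $\sup_{t\le\eta}\mathcal N(B_t)\le C\sqrt{\eta d^{k-1}r}\le1/4$, except with probability $2e^{-r}$. On this event every $\pi_t$ is regular.

*Centering.* By the filtering equation, $b_t=\mathbb E_{\pi_t}T_-$ is a continuous martingale with $db_t=\mathrm{Cov}_{\pi_t}(T_-,T)\,dW_t$, where $W$ is the innovation Brownian motion. Stop it when $\pi_t$ ceases to be regular or $\|b_t\|$ reaches 2.

Before that time, Lemma 5 bounds the operator norm of the covariance by $C$. The vector $T_-$ has dimension at most $Cd^{k-1}$. The stopped martingale therefore has total quadratic variation $[b]_\eta\le C\eta d^{k-1}\le1/(2r)$.

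By Itô's formula, $\cosh(2r\|b_t-b_0\|)\,e^{-2r^2[b]_t}$ is a supermartingale. Hence the stopped process moves by distance one with probability at most $2e^{-r}$. Since $\|b_0\|\le1$, the lemma follows. ∎

**Accuracy.** By vector and Gaussian concentration, stage $j$ of Step 1 achieves
$$\|\mathbb E_pA_j\|\le Cb_j\sqrt{\frac r{n_0}}+\frac{Cb_j\sqrt r\,(d^{j/2}+\sqrt r)}{\varepsilon n_0}\le\frac1k,$$
except with probability $Ce^{-r}$. Condition on an outcome with $M(p)\le1$.

Let $(\theta_t^\circ,z_t^\circ,Y_t^\circ)$ be the stationary, unprojected chain of Theorem 3, run on the same records as Step 2. Let $E_t$ be the event that $z_1^\circ,\dots,z_t^\circ$ all satisfy the conclusion of Lemma 8. This event is determined before the draws at time $t$, and $\Pr(E_t^c)\le Cte^{-r}$.

On $E_t$ the projection fixes $z_t^\circ$, so $\|z_t-z_t^\circ\|\le\|\theta_{t-1}-\theta_{t-1}^\circ\|$. For $t\le N$, couple the draws on $E_t$ by Lemma 7 with $s=2$. Lemma 6(b) gives
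$$\mathbb E\left[\|\theta_t-\theta_t^\circ\|^2\mathbf 1_{E_t}\right]\le(1-c\eta)\,\mathbb E\left[\|\theta_{t-1}-\theta_{t-1}^\circ\|^2\mathbf 1_{E_{t-1}}\right].$$
Lemma 5 gives $\|\theta^*\|^2\le C\,\mathbb E_p\|\nabla U\|^2\le Cd$, and also $\eta K\le Cd$. The initial mean squared distance is thus at most $Cd$. By the choice of $N$,
$$\mathbb E\left[\|\theta_N-\theta_N^\circ\|^2\mathbf 1_{E_N}\right]\le Cde^{-2r},\qquad\Pr(E_N^c)\le CNe^{-r}.\tag{9}$$

For $t>N$, couple the draws maximally. While $E_t$ holds and the draws after time $N$ have agreed, $\|z_t-z_t^\circ\|\le\|\theta_N-\theta_N^\circ\|$. By (7), (9) and Pinsker's inequality, the probability of a disagreement on $E_{N+m}$ is at most $Cmd^{k/2}e^{-r}$.

If all the draws agree, $E_{N+m}$ holds and $\|\theta_N-\theta_N^\circ\|\le c$, then Lemma 6(c) gives $M(q_{z_t})\le3$ for all $t>N$. The test then passes. The output therefore equals $(Y^\circ_{N+1},\dots,Y^\circ_{N+m})\sim p^{\otimes m}$, except with probability $C(N+md^{k/2})e^{-r}$. This is at most $\alpha$ when $C_3$ is large.

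**Privacy.** If the changed record is used in Step 1, privacy follows from the Gaussian mechanism and post-processing (Dwork and Roth, 2014). Otherwise, fix any outcome of Step 1, and suppose the data sets differ at time $t_0$ of Step 2. No assumption is made on the records. Put
$$\rho=2e\eta\sup_{\mathbb B}\|T\|,\qquad\text{so that}\qquad\sqrt m\,\rho\le Cc_1\varepsilon r^{-(2k+1)}.\tag{10}$$

*The hidden phase.* If $t_0\le N$, run the two chains identically before $t_0$, so that $\|z_{t_0}-z'_{t_0}\|\le\rho/e$. From then on, couple the draws by Lemma 7 with $s=r$. Projection does not increase distances, so $\mathbb E\|\theta_N-\theta_N'\|^r\le(\rho/e)^r$. Hence $\|\theta_N-\theta_N'\|\le\rho$, except with probability $e^{-r}$. If $t_0>N$, take $\theta_N=\theta_N'$.

It now suffices to compare the runs from a fixed such pair of states. For $t>N$, regard $z_t$ and $z_t'$ as functions of one common sequence of draws $y_{N+1},\dots,y_{t-1}$. Both runs subtract the same vectors, so $\|z_t-z_t'\|\le\rho$ for every sequence.

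*Stopping.* Let $M_t$ and $M_t'$ be the two centering errors, capped at 6. By Lemma 6(c), $|M_t-M_t'|\le C\rho\le1/2$. If either reaches 5, both runs are certain to fail the test. We may therefore stop both runs before the draw at that time without changing their output laws. At earlier times, $M\le6$ along the whole segment from $z_t$ to $z_t'$.

*The draws.* With $g_t=\langle z_t-z_t',T\rangle$, the log-likelihood ratio of the stopped sequence is
$$\sum_t\left(g_t(Y_t)-\mathbb E_{q_{z_t}}g_t\right)+\sum_tD_{\rm KL}(q_{z_t}\|q_{z_t'}).$$
By Lemma 5 and (7), the second sum is at most $Cm\rho^2$. Under the first run, the first sum is a martingale. By Lemma 5 and (6), its increments have $L^r$ norm at most $Cr^k\rho$. Burkholder's inequality bounds its $L^r$ norm by $Cr^{k+1}\sqrt m\rho$. By (10) and Markov's inequality, the log-likelihood ratio exceeds $\varepsilon/2$ with probability at most $e^{-r}$. The same holds with the runs exchanged.

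*The test.* Given the stopped sequence, the runs compare $\tau$ with two maxima that differ by at most $C\rho$. A shift of this size changes the density of $\tau$ by a factor of at most $e^{Cr\rho}\le e^{\varepsilon/2}$, outside an end interval of probability at most $Ce^{-r}$.

Composing the draws and the test, and adding the failure probability of the hidden phase, gives $(\varepsilon,Ce^{-r})$-privacy. Finally, $Ce^{-r}\le\delta$. ∎

## Appendix D. Proof of Theorem 1(ii) and (iii)

**The hard family.** Choose $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates, and put
$$\varphi(x)=x^{(1)}\otimes\cdots\otimes x^{(k)}\in\mathbb R^D,\qquad D=\lfloor d/k\rfloor^k.$$
Let $\gamma$ be $N(0,\frac23I)$ conditioned on $\mathbb B$. Then $\|\varphi\|^2\le CD$ on $\mathbb B$, and $\mathbb E_\gamma\|\varphi\|^2\ge cD$ for large $d$. For a small constant $c_0$, draw
$$\theta\sim N(0,\sigma^2I_D),\qquad\sigma^2=\frac{c_0}{mD},\qquad p_\theta=\frac{e^{\langle\theta,\varphi\rangle}}{Z(\theta)}\,\gamma.$$

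The map $\varphi$ satisfies (3), and its derivative vanishes at zero. By (8), the expected largest operator norm of the Hessian of $\langle\theta,\varphi\rangle$ on $\mathbb B$ is at most $C/\sqrt d$. Hence $\Pr(p_\theta\notin\mathcal P)\le C/\sqrt d$.

Negating one block shows that $Z(\theta)=Z(-\theta)$ and $\mathbb E_\gamma\varphi=0$, so $Z\ge1$. Put $\chi(\theta)=\|dp_\theta/d\gamma\|_{L^2(\gamma)}$. Then
$$\mathbb E\chi^2\le\mathbb EZ(2\theta)=\mathbb E_\gamma e^{2\sigma^2\|\varphi\|^2}\le C.$$
For records $X_i\sim p_\theta$, write $\xi_i(v)=\langle v,\varphi(X_i)-\mathbb E_{p_\theta}\varphi\rangle$. Cauchy–Schwarz and (6) give, for every unit vector $v$,
$$\mathbb E\left[|\xi_i(v)|^s\mid\theta\right]\le C\chi(\theta)\qquad(1\le s\le4k+1).\tag{11}$$

**A test passed by genuine draws.** For $y\in\mathbb B^m$, let
$$\Phi=\sum_{j=1}^m\varphi(y_j),\qquad u(y)=\frac\Phi{\|\Phi\|},\qquad\zeta=\frac{\langle\theta,u(y)\rangle}\sigma.$$
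When $\Phi=0$, let $u$ be a fixed product of unit vectors. Let $\mathbb E_0$ denote expectation with $y\sim\gamma^{\otimes m}$ independent of $\theta$, and put $G=\langle\theta,\Phi\rangle$. For small $c_0$, vector concentration gives
$$\mathbb EZ^m=\mathbb E_0e^G=\mathbb E_0e^{\sigma^2\|\Phi\|^2/2}\le2.$$
Since $G$ is symmetric, $\mathbb E_0G^4\le48$. Also $\mathbb E_0G^2\ge c$, so Hölder's inequality gives $\mathbb E_0|G|^{1/2}\ge c$. For $Y\sim p_\theta^{\otimes m}$, symmetry in $\theta$ and Cauchy–Schwarz yield
$$\mathbb E\,\mathrm{sign}\,\zeta=\mathbb E_0\left[Z^{-m}\sinh|G|\right]\ge\frac{(\mathbb E_0|G|^{1/2})^2}{\mathbb EZ^m}\ge2c_*$$
for a constant $c_*>0$. For small $\alpha$ and large $d$, the output $Y$ of an $\alpha$-accurate sampler therefore satisfies $\mathbb E\,\mathrm{sign}\,\zeta\ge c_*$.

**Correlation with the data.** The function $h(t)=e^{t^2/2}\int_{|t|}^\infty e^{-s^2/2}ds$ is bounded by 2 and solves $th(t)-h'(t)=\mathrm{sign}\,t$. Fix the records and the output, and integrate by parts in $\theta$ along $u(Y)$. The sampler does not depend on $\theta$, so only the likelihood $\prod_ip_\theta(X_i)$ contributes a further derivative. We obtain
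$$c\sqrt{mD}\le\frac{\mathbb E\,\mathrm{sign}\,\zeta}\sigma=\mathbb E\left[h(\zeta)\sum_{i=1}^n\xi_i(u(Y))\right].\tag{12}$$
Each term of the lower bound comes from a different estimate of the right side.

**The term $m$.** The centered sum of the vectors $\varphi(X_i)$ has expected norm at most $C\sqrt{nD}$. Thus (12) gives $n\ge cm$.

**The term $\sqrt{md^k}/\varepsilon$.** Fix $\theta$, and let $Y^{(i)}$ be the output after replacing $X_i$ by an independent copy. For bounded $f\ge0$, privacy gives
$$\mathbb Ef(X_i,Y)\le e^\varepsilon\,\mathbb Ef(X_i,Y^{(i)})+\delta\sup f,\tag{13}$$
and the same inequality with the two outputs exchanged.

The $i$th summand in (12) is bounded by $C\sqrt D$. With $Y^{(i)}$ in place of $Y$, it has mean zero and, by (11), absolute mean at most $C\chi$. Applying (13) to its positive and negative parts bounds its actual mean by $C\varepsilon\chi+C\delta\sqrt D$. Hence
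$$c\sqrt{mD}\le Cn\varepsilon+Cn\delta\sqrt D.$$
Since $n\delta$ is small, $n\ge c\sqrt{mD}/\varepsilon$.

**The term $d^{k-1}/\log d$.** For $k=2$ this follows from the previous term, so let $k\ge3$. Keep only the first output, and use the construction with $m=1$. We may assume $n\le d^{k-1}$. Now $u(Y)$ belongs to the set $\mathcal U$ of tensor products of $k$ unit vectors.

Let $\bar\xi_i$ be $\xi_i$ clipped to $[-d^{1/4},d^{1/4}]$. For a fixed unit vector $v$, (11) with $s=4k+1$ gives
$$\mathbb E\left[|\xi_i(v)-\bar\xi_i(v)|\mid\theta\right]\le C\chi d^{-k}.$$
By (13), replacing $\xi_i$ with $\bar\xi_i$ changes the right side of (12) by at most $C+Cn\delta\sqrt D$.

For fixed $v$ and $\theta$, the clipped variables are independent. Each has variance at most $C\chi$ and mean at most $C\chi d^{-k}$ in absolute value. The set $\mathcal U$ has a $d^{-2k}$-net of size $e^{Cd\log d}$, and passing to this net changes their sum by at most $C$. Bernstein's inequality and a union bound, averaged over $\theta$, give
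$$\mathbb E\sup_{v\in\mathcal U}\left|\sum_i\bar\xi_i(v)\right|\le C\sqrt{nd\log d}+Cd^{5/4}\log d.$$
Since $\sqrt D\ge cd^{3/2}$, the last term is negligible in (12) for large $d$. Thus $n\ge cD/(d\log d)$, which completes (ii).

**Learning.** Take $m=1$, and suppose $\hat p$ has expected total variation error at most $\alpha$ on $\mathcal P$. Let $\psi$ be the density of its absolutely continuous part with respect to $\gamma$, capped at a constant $\Lambda$. Then
$$\mathbb E\left\|\psi-\frac{dp_\theta}{d\gamma}\right\|_{L^1(\gamma)}\le2\alpha+\frac{\mathbb E\chi^2}\Lambda+\frac C{\sqrt d}.$$
This is at most $c_*$ for small $\alpha$, large $\Lambda$ and large $d$. The derivation of (12) is linear in the output law, so it applies to the sub-probability measure $\psi\gamma$. It gives
$$c\sqrt D\le\mathbb E\sum_i\xi_i(w),\qquad w=\int h(\zeta)\,u(y)\,\psi(y)\,\gamma(dy).$$
Under $\gamma$, the directions of the blocks are independent and uniform, so $\mathbb E_\gamma uu^\top=I/D$. Hence $\|w\|\le2\Lambda/\sqrt D$, and the right side is at most $C\sqrt n$. This gives $n\ge cD$. ∎
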